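\documentclass[11pt]{article}
\usepackage[a4paper, body={16cm,23.7cm}]{geometry}
\usepackage{booktabs,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\textbf{Who Pays for Needs?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study who pays for an increase in an agent's need in budget-balanced redistribution problems. If neither that agent nor those poorer than her (in income net of needs) may lose, a rule defined for all problems must ignore needs. On the problems in which aggregate income covers aggregate need, exactly one such rule meets everyone's needs: a head tax with exemptions. We then let poorer agents bear a capped share of the increase. For arbitrary caps, and on both domains, we find the rule that is Lorenz dominant, in net incomes, among those that respect the caps and preserve the order of net incomes. Finally, suppose that a rule defined for all problems must meet all needs whenever the poverty gap is at most a fraction $\rho\in(0,1]$ of the surplus of the non-poor. With no further axiom, we determine the least worst-case share that poorer agents must bear. As the population grows, it tends to $1/(1+\ln(1/\rho))$, whereas for additive rules it tends to one.
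\end{abstract}

\section{Introduction}

When the budget is balanced, whatever one person receives on account of her needs is paid by somebody else. In this paper, we ask how much of that payment has to come from people who are poorer than she is. We work in the model of Mart\'{\i}nez and Moreno-Ternero (2024), in which each agent has an income and a need, and a rule reallocates the aggregate income.\footnote{The model without needs is due to Ju et al.\ (2007).} One of their axioms, \textit{strong need monotonicity}, demands that the answer be nothing: if an agent's need increases, neither she nor anyone with a lower income net of needs should lose. They use the axiom only together with \textit{additivity}, and the rules they obtain from it all disregard needs. This leaves open whether some non-additive rule can respond to needs while sparing the poorer agents and, if none can, how close a rule can come.

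Our first result (Theorem \ref{exact}) shows that the answer depends on the domain. On the domain of all problems, \textit{strong need monotonicity} alone is equivalent to ignoring needs. On the \textit{solvent} problems, those in which aggregate income covers aggregate need, exactly one rule satisfies the axiom and meets everyone's needs. It tops up the agents who cannot afford their needs and charges a common tax to the others, subject to leaving nobody below her need. No impartiality, continuity or additivity is assumed.

We then replace the prohibition with caps on the share of an increase in need that groups of poorer agents may bear, and develop the analysis in three directions.

First, we look for the most egalitarian rule within the caps, among those that preserve the order of net incomes. For every system of caps, and on each of the two domains, one rule Lorenz dominates all the others in net incomes at every problem, and we give it in closed form (Theorem \ref{lorenz}). On the full domain, a cap per person yields the compromises between laissez-faire and need-adjusted full redistribution, which Mart\'{\i}nez and Moreno-Ternero (2024) derive from \textit{additivity}. A cap on the total yields a new rule, which we call \textit{harmonic}.

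Second, we determine exactly which caps are compatible, on the full domain, with a guarantee that needs will be met (Theorem \ref{coverage}). This result involves no auxiliary axiom. Suppose that all needs must be met whenever the poverty gap is at most a fraction $\rho\in(0,1]$ of the surplus of the non-poor. As the population grows, the least feasible cap on the total share of the poorer agents tends to
$$
\frac{1}{1+\ln(1/\rho)}.
$$
For each population size, the least cap is attained by a harmonic rule (Corollary \ref{harmonic}). For additive rules the corresponding limit is one, and the same holds for the wider family of Mart\'{\i}nez and Moreno-Ternero (2025) (Proposition \ref{linear}). For instance, with a thousand agents and $\rho=0.1$, those rules must sometimes pass 99 cents of an extra euro of need to poorer agents. The harmonic rule always passes less than 31 cents.

Third, we turn to taxation. On solvent problems with positive incomes and needs, the criterion that decides who is poorer determines the tax schedule. If agents are compared by the utility they can give up before falling to their needs, \textit{strong need monotonicity} and the coverage of needs characterize equal sacrifice, truncated at needs (Theorem \ref{sacrifice}). Comparing them by the ratio of income to need gives a flat tax.

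Section 2 sets out the model. Section 3 contains the characterizations, Section 4 the Lorenz comparisons, and Section 5 the results on coverage. Section 6 deals with taxation, Section 7 works through an example, and Section 8 discusses related work and limitations. The proofs are in the Appendix.

\section{The model}

We fix a set $N=\{1,\dots,n\}$ of \textbf{agents}, with $n\ge 2$. A \textbf{problem} is a pair $(y,z)\in\mathbb{R}^N\times\mathbb{R}^N_+$ of \textbf{incomes} and \textbf{needs}, with totals $Y$ and $Z$. The profile of \textbf{net incomes} is $w=y-z$. Writing $a^+=\max\{a,0\}$, the \textbf{poverty gap} is $G=\sum_i(-w_i)^+$ and the \textbf{surplus} is $P=\sum_i w_i^+$. A problem is \textbf{solvent} if $Y\ge Z$ or, equivalently, $G\le P$. We denote by $\mathcal{D}$ the domain of all problems and by $\mathcal{D}^*$ that of solvent problems. A \textbf{rule} on a domain assigns to each of its problems a vector $R(y,z)\in\mathbb{R}^N$ with $\sum_iR_i(y,z)=Y$.

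A \textbf{shock} of size $d>0$ is a move from $(y,z)$ to $(y,z')$, both in the domain, in which the need of one agent $i$ increases by $d$ and all other needs stay the same. We call $i$ the \textbf{claimant}. An agent $j\ne i$ is \textbf{poorer} than the claimant if $y_j-z_j\le y_i-z'_i$.\footnote{The comparison is made after the shock, and includes ties, as in Mart\'{\i}nez and Moreno-Ternero (2024). For continuous rules, excluding ties would make no difference: consider slightly smaller shocks and pass to the limit.} The \textbf{loss} of a group $S$ is $\sum_{j\in S}[R_j(y,z)-R_j(y,z')]$, and an agent loses if her loss is positive.

The first two axioms are taken from Mart\'{\i}nez and Moreno-Ternero (2024).

\medskip\noindent\textbf{Need monotonicity}. In no shock does the claimant lose.

\medskip\noindent\textbf{Strong need monotonicity}. In no shock does the claimant, or an agent poorer than the claimant, lose.

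\medskip The next axiom relaxes the protection of the poorer agents. Let $c=(c_1,\dots,c_{n-1})\in\mathbb{R}^{n-1}_+$ be a list of \textbf{caps}.

\medskip\noindent\textbf{$c$-bounded incidence}. In each shock of size $d$, each group of $k$ agents poorer than the claimant loses at most $c_kd$.

\medskip \textit{Strong need monotonicity} amounts to \textit{need monotonicity} together with zero caps. If $c_k=\eta$ for each $k$, we speak of \textit{$\eta$-bounded incidence}: the poorer agents who lose pay, between them, at most a share $\eta$ of the new need. If $c_k=\delta k/n$, each poorer agent pays at most a share $\delta/n$.

We also ask that needs be met when the cost of doing so is moderate. Let $\rho\in[0,1]$.

\medskip\noindent\textbf{$\rho$-coverage}. For each problem with $G\le\rho P$, $R(y,z)\ge z$.

\medskip For $\rho=0$, this is the \textit{needs lower bound} of Mart\'{\i}nez and Moreno-Ternero (2024). For $\rho=1$, it says that needs are met whenever that is feasible, and we call it \textit{full coverage}.

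The last axiom says that redistribution does not reverse the ranking of net incomes. In particular, agents with equal net incomes pay equal taxes.

\medskip\noindent\textbf{Net order preservation}. For each problem and each $i,j\in N$ with $w_i\le w_j$, $R_i(y,z)-z_i\le R_j(y,z)-z_j$.

\medskip We now present the rules. Three are already known: \textbf{laissez-faire}, $R^L_i(y,z)=y_i$; \textbf{full redistribution}, $R^F_i(y,z)=Y/n$; and \textbf{need-adjusted full redistribution}, $R^A_i(y,z)=z_i+(Y-Z)/n$. The fourth adapts the classical head tax to solvent problems.

\medskip\noindent\textbf{Head tax rule} ($R^H$). For each $(y,z)\in\mathcal{D}^*$ and each $i\in N$,
$$
R^H_i(y,z)=\max\{z_i,\,y_i-\lambda\},
$$
where $\lambda\ge0$ balances the budget, that is, $\sum_i\min\{w_i,\lambda\}=0$.\footnote{Each coordinate is continuous and non-increasing in $\lambda$, and their sum goes from at least $Y$ down to $Z$. Hence, $\lambda$ exists and the allocation is unique.}

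\medskip The remaining rules shrink the differences between consecutive net incomes. Given $c$, let
\begin{equation}\label{rates}
b_k=\min_{1\le l\le k}\frac{c_l}{l},\qquad \tau_k=\min\Big\{1,\ \frac{n}{n-k}\sum_{l=k}^{n-1}b_l\Big\},\qquad k=1,\dots,n-1.
\end{equation}
For $v\in\mathbb{R}^N$, label the agents so that $v_1\le\dots\le v_n$, and let $F^c(v)$ be the vector $x$ such that
$$
\sum_i x_i=\sum_i v_i\qquad\text{and}\qquad x_{k+1}-x_k=(1-\tau_k)(v_{k+1}-v_k)\quad\text{for each }k<n.
$$
The result does not depend on how ties are labelled.

\medskip\noindent\textbf{Compression rule} ($R^c$). For each $(y,z)\in\mathcal{D}$, $R^c(y,z)=z+F^c(y-z)$.

\medskip\noindent\textbf{Two-step compression rule} ($\widehat R^c$). For each $(y,z)\in\mathcal{D}^*$, $\widehat R^c(y,z)=R^c(R^H(y,z),z)$.

\medskip When $c_k=\eta$ for each $k$, we call $R^c$ the \textbf{harmonic rule} with parameter $\eta$. Its rates are
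$$
\tau_k=\min\Big\{1,\ \frac{\eta\, n\,h_k}{n-k}\Big\},\qquad\text{where } h_k=\frac1k+\frac1{k+1}+\dots+\frac1{n-1}.
$$

\section{Characterization results}

We begin with the case in which poorer agents pay nothing.

\begin{theorem}\label{exact}
The following statements hold:
\begin{itemize}
\item[(a)] A rule on $\mathcal{D}$ satisfies strong need monotonicity if and only if it ignores needs, that is, $R(y,z)=R(y,0)$ for each $(y,z)\in\mathcal{D}$.
\item[(b)] A rule on $\mathcal{D}^*$ satisfies strong need monotonicity and full coverage if and only if it is the head tax rule.
\end{itemize}
\end{theorem}

Statement (a) shows that, for non-negative incomes, \textit{additivity} is redundant in parts (a) and (b) of Theorem 3 of Mart\'{\i}nez and Moreno-Ternero (2024). Indeed, let $R$ satisfy \textit{strong need monotonicity} on $\mathcal{D}$, and let $y\ge0$. Under their \textit{needs lower bound}, $R(y,z)=R(y,y)=R^L(y,z)$. Under their \textit{net-average lower bound}, which guarantees $(Y-Z)/n$ to each agent when $y\ge z$, $R(y,z)=R(y,0)=R^F(y,z)$.

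Statement (b) shows that a society that is sure to remain solvent can meet all needs without charging poorer agents. It then has no room for any further redistribution. In particular, $R^H$ leaves incomes untouched when $y\ge z$.

\section{Lorenz dominance}

We now ask how much equality positive caps allow. Given two vectors with the same sum, $x'$ Lorenz dominates $x$ if, for each $k$, the $k$ smallest coordinates of $x'$ add up to at least as much as the $k$ smallest coordinates of $x$. We say that a rule $R'$ \textit{dominates} a rule $R$ if $R'(y,z)-z$ Lorenz dominates $R(y,z)-z$ at each problem in the domain.\footnote{Mart\'{\i}nez and Moreno-Ternero (2024) compare allocations without subtracting needs. We subtract them because net income is the measure by which an agent counts as poorer.}

Among rules that preserve the order of net incomes, shielding the poorer agents from the needs of others can only reduce equality.

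\begin{proposition}\label{comparison}
Let $R$ and $R'$ be rules on $\mathcal{D}$ that satisfy net order preservation. Suppose that, in each shock, the group of all agents poorer than the claimant loses no more under $R$ than under $R'$. Then $R'$ dominates $R$.
\end{proposition}

The reason is that what the poorer agents lose in a shock is the share they had in the claimant's net income. A cap on that loss is thus a cap on what they could have been receiving. The next result identifies the most that they can receive.

\begin{theorem}\label{lorenz}
Let $c\in\mathbb{R}^{n-1}_+$.
\begin{itemize}
\item[(a)] The rule $R^c$ satisfies net order preservation, $c$-bounded incidence, need monotonicity and $0$-coverage. It dominates each rule on $\mathcal{D}$ that satisfies the first two axioms.
\item[(b)] The rule $\widehat R^c$ satisfies net order preservation, $c$-bounded incidence, need monotonicity and full coverage. It dominates each rule on $\mathcal{D}^*$ that satisfies the first two axioms.
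\end{itemize}
\end{theorem}

Two rules that satisfy \textit{net order preservation} and dominate each other coincide, so the dominant rule is unique in each case. The competing rules need not be continuous or homogeneous, and they may depend on incomes and needs separately.

With the caps $c_k=\delta k/n$, where $\delta\in[0,1]$, all the rates in (\ref{rates}) equal $\delta$. Therefore,
$$
R^c=(1-\delta)R^L+\delta R^A\qquad\text{and}\qquad\widehat R^c=(1-\delta)R^H+\delta R^A.
$$
The first family is the one in Theorem 2(b) of Mart\'{\i}nez and Moreno-Ternero (2024). Here its linearity comes from measuring the burden person by person.

\section{The cost of coverage}

A rule that reverses ranks, or has favorites, escapes Theorem \ref{lorenz}. One might hope that such a rule could guarantee coverage with smaller caps. Our main result shows that it cannot.

\begin{theorem}\label{coverage}
Let $\rho\in(0,1]$ and $c\in\mathbb{R}^{n-1}_+$. The following statements are equivalent:
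\begin{itemize}
\item[(i)] Some rule on $\mathcal{D}$ satisfies $\rho$-coverage and $c$-bounded incidence.
\item[(ii)] The rule $R^c$ satisfies $\rho$-coverage.
\item[(iii)] For each $k=1,\dots,n-1$, $\ \displaystyle\sum_{l=k}^{n-1}b_l+\frac{k}{\rho}\,b_{n-1}\ge1$.
\end{itemize}
\end{theorem}

For a cap on the total share, the theorem gives an explicit threshold.

\begin{corollary}\label{harmonic}
Let $\rho\in(0,1]$. Some rule on $\mathcal{D}$ satisfies $\rho$-coverage and $\eta$-bounded incidence if and only if
$$
\eta\ \ge\ \eta_n(\rho)=\max_{1\le k\le n-1}\Big[h_k+\frac{k}{\rho(n-1)}\Big]^{-1}.
$$
In that case, the harmonic rule with parameter $\eta$ does. Moreover, $\eta_n(\rho)\le 1/(1+\ln(1/\rho))$ for each $n$, and $\eta_n(\rho)$ converges to this bound as $n\to\infty$.
\end{corollary}

For \textit{full coverage}, the threshold is $\eta_n(1)=(n-1)/n$, the incidence of $R^A$. In a large population, it falls only logarithmically as the guarantee is weakened. Even if needs have to be met only when the poverty gap is at most one percent of the surplus, the limit is about $0.18$.

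We now compare this threshold with what the existing families achieve. A rule is \textit{additive} if $R(y+y',z+z')=R(y,z)+R(y',z')$ for each pair of problems. We call a rule \textit{aggregate-linear} if there are functions $A$ and $B$ such that, whenever $Z>0$,
$$
R_i(y,z)=\frac Yn+A(Y,Z)\Big(y_i-\frac Yn\Big)+B(Y,Z)\Big(z_i-\frac Zn\Big).
$$
The latter class contains all the rules characterized in Mart\'{\i}nez and Moreno-Ternero (2024, 2025), including proportional redistribution.

\begin{proposition}\label{linear}
Let $\rho\in(0,1]$. Some additive or aggregate-linear rule on $\mathcal{D}$ satisfies $\rho$-coverage and $\eta$-bounded incidence if and only if
$$
\eta\ge\frac{(n-1)\rho}{1+(n-1)\rho}.
$$
\end{proposition}

For each fixed $\rho>0$, this bound tends to one. In a large population, such a rule must sometimes pass almost the whole of a new need to poorer agents.

\section{Taxation}

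Let $T_i=y_i-R_i(y,z)$ be the tax paid by agent $i$. Under a compression rule, with agents labelled by increasing net income, $T_{k+1}-T_k=\tau_k(w_{k+1}-w_k)$. Thus, needs are deducted from the tax base, and $\tau_k$ is the marginal rate between ranks $k$ and $k+1$. For the harmonic rule, as $n\to\infty$ and $k/n\to q\in(0,1)$, this rate converges to
$$
\tau(q)=\min\Big\{1,\ \eta\,\frac{\ln(1/q)}{1-q}\Big\}.
$$
For $0<\eta<1$, the schedule provides a guaranteed minimum, withdrawn one for one at the bottom, followed by rates that decrease towards $\eta$. With $\eta=1/2$, about the poorest fifth of the population is at the minimum.

So far, agents have been compared by the difference between income and need. Other comparisons lead to other taxes. Let $U:\mathbb{R}_{++}\to\mathbb{R}$ be continuous and strictly increasing, and let $\mathcal{D}^{**}$ be the domain of solvent problems with positive incomes and needs. We define \textit{strong need monotonicity relative to $U$} as before, except that $j$ now counts as poorer than the claimant $i$ if $U(y_j)-U(z_j)\le U(y_i)-U(z_i')$.

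\begin{theorem}\label{sacrifice}
A rule on $\mathcal{D}^{**}$ satisfies strong need monotonicity relative to $U$ and full coverage if and only if, for each problem and each $i\in N$,
$$
U(R_i(y,z))=\max\{U(z_i),\,U(y_i)-\lambda\},
$$
where $\lambda\ge0$ balances the budget.
\end{theorem}

All agents who end up above their needs give up the same utility. With $U=\ln$, agents are compared by the ratio of income to need, and the rule is $R_i(y,z)=\max\{z_i,(1-t)y_i\}$, with $t=1-e^{-\lambda}$.

\section{An illustration}

Consider the problem $y=(2,2,10)$, $z=(1,4,0)$, which appears in Mart\'{\i}nez and Moreno-Ternero (2024), and let $c_1=c_2=\eta=2/9$. The harmonic rates are $\tau_1=1/2$ and $\tau_2=1/3$. The largest weight on $R^A$ that the cap permits in a compromise between $R^L$ and $R^A$ is $1/3$. All the rules below respect the cap on their domains.

\begin{center}
\begin{tabular}{llll}
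\toprule
Rule & Domain & Allocation & Final net incomes, ordered\\
\midrule
Laissez-faire & $\mathcal{D}$ & $(2,\ 2,\ 10)$ & $(-2,\ 1,\ 10)$\\
$\frac23R^L+\frac13R^A$ & $\mathcal{D}$ & $(8/3,\ 11/3,\ 23/3)$ & $(-1/3,\ 5/3,\ 23/3)$\\
Harmonic & $\mathcal{D}$ & $(5/2,\ 4,\ 15/2)$ & $(0,\ 3/2,\ 15/2)$\\
Head tax & $\mathcal{D}^*$ & $(1,\ 4,\ 9)$ & $(0,\ 0,\ 9)$\\
Two-step compression & $\mathcal{D}^*$ & $(2,\ 5,\ 7)$ & $(1,\ 1,\ 7)$\\
\bottomrule
\end{tabular}
\end{center}

The linear compromise leaves agent 2 short of her need, and the harmonic rule just meets it. By Theorem \ref{lorenz}, no rule on $\mathcal{D}$ that preserves the order of net incomes can meet it with a smaller $\eta$. The last row shows what is gained when insolvency can be ruled out.

\section{Discussion}

We have described how far redistribution with needs can go when poorer agents may bear only part of the needs of others. Three strands of earlier work are close to ours.

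The first protects some agents from the characteristics of those ranked above them. Serial cost sharing (Moulin and Shenker, 1992) makes each cost share independent of larger demands, and the device of levelling down the agents at the top, which we use in Lemma \ref{level}, comes from that literature. Arribillaga et al.\ (2026) impose independence axioms of this kind on hierarchies with needs. They show, for instance, that independence of the highest rank and equal treatment of equals exclude all transfers. Their ranking is exogenous, and their axioms require exact invariance. Here, the ranking moves with needs, and the axioms only bound losses.

The second concerns claims and taxation problems. The head tax is the constrained equal awards rule applied to taxes. Yeh (2006) characterizes that rule by claims monotonicity and a requirement that small claims be fully honored, and Theorem \ref{exact}(b) is in the same spirit. Young (1988) derives equal sacrifice from consistency and composition, among other axioms, and Chambers and Moreno-Ternero (2017) introduce poverty into that approach. These authors derive the utility function from the axioms. Theorem \ref{sacrifice} takes it as given, and uses neither consistency nor composition. Characterizing a rule as the Lorenz-dominant member of a class is also a familiar method for claims problems (Bosmans and Lauwers, 2011).

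The third is rank-dependent evaluation. The lowest net income under a compression rule is a weighted average of the ordered net incomes, the functional form studied by Weymark (1981). In our case, the weights are determined by the caps.

The scope of the results calls for some comments. \textit{Net order preservation} cannot be dropped from Theorem \ref{lorenz}(a), because at any given problem some rule that ignores needs equalizes net incomes. The necessity part of Theorem \ref{coverage} relies on insolvent problems, as it must in view of Theorem \ref{exact}(b). Very little insolvency suffices, however: for any $\varepsilon>0$, the proof applies to rules defined only where $Z-Y\le\varepsilon$.

One might also worry that a cap on the total allows the burden to fall on very few agents. Theorem \ref{coverage} shows how to limit this. With $\eta=\eta_n(\rho)$, replace the caps $c_k=\eta$ by $c_k=\eta\min\{1,k/(\rho(n-1))\}$. The left-hand side of (iii) is unchanged for $k\ge\lceil\rho(n-1)\rceil$ and constant up to that value, so (iii) still holds. For $n=1000$ and $\rho=0.1$, no poorer agent then pays more than $0.31$ percent of a new need.

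Finally, we have treated incomes and needs as observable and fixed, so the marginal rates of Section 6 take no account of incentives. We have also left open the counterparts of Theorems \ref{lorenz} and \ref{coverage} for a non-linear $U$.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{exact}}

\begin{lemma}\label{level}
Let $R$ satisfy strong need monotonicity on $\mathcal{D}$ or on $\mathcal{D}^*$. Let $(y,z)$ and $(y,\bar z)$ belong to the domain, with $z\le\bar z$. Suppose that each agent $i$ with $\bar z_i>z_i$ has the highest net income, possibly tied, at $(y,\bar z)$. Then $R(y,z)=R(y,\bar z)$.
\end{lemma}

\begin{proof}
Fix $j\in N$. Move from $z$ to $\bar z$ one agent at a time, starting with $j$. All the intermediate problems belong to the domain. Agent $j$ does not lose in the first step, as either nothing changes or she is the claimant. In each later shock, the claimant $i$ ends with $y_i-\bar z_i\ge y_j-\bar z_j$, so $j$ is poorer and does not lose. Hence, $R_j(y,z)\le R_j(y,\bar z)$. This holds for each $j$, and both sides add up to $Y$.
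\end{proof}

(a) A rule that ignores needs clearly satisfies the axiom. Conversely, given $(y,z)$, let $m=\min_jw_j$ and $\bar z_i=y_i-m$ for each $i$. Then $0\le z\le\bar z$, and all net incomes are equal at $(y,\bar z)$. By Lemma \ref{level}, $R(y,z)=R(y,\bar z)=R(y,0)$.

(b) Let $R$ satisfy both axioms, and let $\bar z=R^H(y,z)\ge z$, with parameter $\lambda$. As $\sum_i\bar z_i=Y$, the problem $(y,\bar z)$ is solvent, and \textit{full coverage} forces $R(y,\bar z)=\bar z$. Its net incomes are $\min\{w_i,\lambda\}$, and they equal $\lambda$ whenever $\bar z_i>z_i$. By Lemma \ref{level}, $R(y,z)=\bar z$.

Conversely, $R^H$ satisfies \textit{full coverage}. Let $x=R^H(y,z)$, and consider a shock that raises $z_i$ to $z_i'$. If $z_i'\le x_i$, the same $\lambda$ balances the budget and the allocation does not change. If $z_i'>x_i$, the claimant receives at least $z_i'$ and gains. Moreover, each poorer agent $j$ has $w_j\le y_i-z_i'<y_i-x_i\le\lambda$. Thus, $x_j=z_j$, and she cannot lose. \qed

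\subsection*{Proof of Proposition \ref{comparison}}

We prove a lemma that also serves for Theorem \ref{lorenz}. Let $R$ and $R'$ be rules on the same domain that satisfy \textit{net order preservation}. Fix a problem $(y,z)$, with agents labelled so that $w_1\le\dots\le w_n$, and a number $\mu$. Let $\Omega$ be the finite set of vectors $u$ with $u_1\le\dots\le u_n$ such that, for each $j$,
$$
u_j\in\{w_1,\dots,w_n,\mu\}\qquad\text{and}\qquad\min\{w_j,\mu\}\le u_j\le w_j.
$$
We identify $u$ with the problem $(y,y-u)$, and write $x(u)$ and $x'(u)$ for the allocations, net of needs, that $R$ and $R'$ select there.

\begin{lemma}\label{maximum}
Suppose that all the problems in $\Omega$ belong to the domain. Suppose also that, whenever $u\in\Omega$ and $x'_{k+1}(u)>x'_k(u)$,
\begin{itemize}
\item[(A)] $u_{k+1}>\max\{u_k,\mu\}$, and
\item[(B)] in the shock that lowers $u_{k+1}$ to $\max\{u_k,\mu\}$, the group $\{1,\dots,k\}$ loses no more under $R$ than under $R'$.
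\end{itemize}
Then $x'(w)$ Lorenz dominates $x(w)$.
\end{lemma}

\begin{proof}
Let $D_k(u)=\sum_{j\le k}[x_j(u)-x_j'(u)]$, so that $D_0(u)=D_n(u)=0$. Both $x(u)$ and $x'(u)$ are in non-decreasing order, and $w\in\Omega$. It is therefore enough to show that $D_k(u)\le0$ for each $k$ and each $u\in\Omega$.

Suppose that the maximum $M$ of $D_k(u)$ is positive. Among the maximizing pairs $(u,k)$, take one with the least $\sum_ju_j$ and, for that $u$, the least $k$. Then $1\le k\le n-1$, $D_{k-1}(u)<M$ and $D_{k+1}(u)\le M$. Hence,
$$
x'_{k+1}(u)\ge x_{k+1}(u)\ge x_k(u)>x'_k(u).
$$
By (A), lowering $u_{k+1}$ to $\max\{u_k,\mu\}$ gives a vector $\tilde u\in\Omega$ with a smaller sum. By (B), $D_k(\tilde u)\ge D_k(u)=M$. This contradicts the choice of $u$.
\end{proof}

To prove the proposition, take $\mu=w_1$, so that $\max\{u_k,\mu\}=u_k$. Condition (A) follows from the \textit{net order preservation} of $R'$. When $u_{k+1}>u_k$ is lowered to $u_k$, the agents poorer than the claimant are exactly $1,\dots,k$. Thus, (B) holds by hypothesis. \qed

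\subsection*{Proof of Theorem \ref{lorenz}}

\textbf{Step 1. Preliminaries.} Suppose that a rule satisfies \textit{$c$-bounded incidence}, and let $S$ be a group of $k$ agents poorer than the claimant. For $l\le k$, the average loss of the subgroups of $S$ of size $l$ is $l/k$ times the loss of $S$. Therefore,
\begin{equation}\label{cap}
\text{the loss of $S$ is at most } k\,b_k\,d.
\end{equation}
As $kb_k\le c_k$, condition (\ref{cap}) is in fact equivalent to the axiom.

For $1\le k\le n-1$, let
$$
g_k=\frac{n-k}{n}\,\tau_k=\min\Big\{\frac{n-k}{n},\ \sum_{l=k}^{n-1}b_l\Big\},\qquad p_k=\frac kn\,\tau_k,
$$
and let $g_n=p_0=0$. The sequence $(b_k)$ is non-increasing, and hence so is $(\tau_k)$. We claim that, for $1\le k\le n-1$,
\begin{equation}\label{facts}
g_k\le(n-k)b_k\qquad\text{and}\qquad g_k-g_{k+1}\le b_k,\ \text{ the latter with equality if }\tau_k<1.
\end{equation}
The first inequality is immediate. If $\tau_k<1$, both $g_k$ and $g_{k+1}$ equal the corresponding sums, so their difference is $b_k$. If $\tau_k=1$, then $b_k\ge1/n$, and each of the two terms in the minimum falls by at most $b_k$ from $k$ to $k+1$.

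Write $F=F^c$. For $v\in\mathbb{R}^N$, let $k(s)=|\{j:v_j\le s\}|$. Then
\begin{equation}\label{layers}
F_j(v)=v_j+\int_{v_j}^{\infty}g_{k(s)}\,ds-\int_{-\infty}^{v_j}p_{k(s)}\,ds.
\end{equation}
Indeed, the right-hand side has the required consecutive differences because $g_k+p_k=\tau_k$, and the required sum because $kg_k=(n-k)p_k$.

The map $F$ preserves the order of the coordinates and, by (\ref{layers}), does not reduce the smallest one. Also, $R^H(y,z)-z=(w-\lambda)^+$, taken coordinatewise. Thus, both rules satisfy \textit{net order preservation} and the stated coverage axioms.

\medskip\noindent\textbf{Step 2. Shocks under $R^c$.} Let $v'$ be obtained from $v$ by lowering $v_i$ by $d$. The count $k(s)$ increases by one on $I=[v_i',v_i)$ and is unchanged elsewhere. By (\ref{layers}), $F_i(v)-v_i$ increases by $\int_I(g_{k(s)+1}+p_{k(s)})\,ds\ge0$. Likewise, for each $j\ne i$ with $v_j\le v_i'$,
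\begin{equation}\label{loss}
F_j(v)-F_j(v')=\int_I\big(g_{k(s)}-g_{k(s)+1}\big)\,ds.
\end{equation}
If $S$ is a non-empty group of such agents, then $|S|\le k(s)\le n-1$ on $I$. By (\ref{facts}), each member of $S$ loses at most $b_{|S|}d$. As $R^c(y,z)=y+F(w)-w$, taking $v=w$ proves \textit{need monotonicity} and \textit{$c$-bounded incidence}.

\medskip\noindent\textbf{Step 3. Shocks under $\widehat R^c$.} Here $\widehat R^c(y,z)=z+F(v)$, with $v=(w-\lambda)^+$. Consider a shock that lowers $w_i$ to $w_i'=w_i-d$, and a group $S$ of poorer agents.

Suppose first that $w_i'\ge\lambda$. Then $\lambda$ still balances the budget. The only change in $v$ is that $v_i$ falls by $d$, so $z_i+v_i$ is unchanged, and $v_j\le v_i'$ for each $j\in S$. Step 2 shows that the claimant does not lose and that (\ref{cap}) holds.

Suppose next that $w_i\le\lambda$. The new parameter is $\lambda+\theta$ for some $\theta>0$, and $v'=(v-\theta)^+$. As the sum of $v$ is $Y-Z$, which falls by $d$,
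$$
d=\sum_j\min\{v_j,\theta\}=\int_0^\theta(n-k(s))\,ds.
$$
For $s\ge0$, the count for $v'$ at $s$ is $k(s+\theta)$. Each $j\in S\cup\{i\}$ has $v_j=v_j'=0$, so (\ref{layers}) gives
$$
F_j(v)-F_j(v')=\int_0^\theta g_{k(s)}\,ds.
$$
This is at most $d/n$, so the claimant, whose need has increased by $d$, does not lose. As $k(s)>|S|$ for $s\ge0$, the first inequality in (\ref{facts}) shows that it is also at most $b_{|S|}d$. Hence, (\ref{cap}) holds.

Finally, if $w_i'<\lambda<w_i$, split the shock at $\lambda$ into one shock of each of the previous types. The members of $S$ are poorer than the claimant in both, and the bounds add up.

\medskip\noindent\textbf{Step 4. Dominance.} Let $R$ satisfy the first two axioms. We apply Lemma \ref{maximum} with $R'=R^c$ and $\mu=w_1$ for statement (a), and with $R'=\widehat R^c$ and $\mu=\lambda$ for statement (b). In the latter case, each $u\in\Omega$ satisfies $\min\{u_j,\lambda\}=\min\{w_j,\lambda\}$ for each $j$. Hence, $u$ is solvent, and the same $\lambda$ balances its budget. In both cases,
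$$
x'_{k+1}(u)-x'_k(u)=(1-\tau_k)\big(\max\{u_{k+1},\mu\}-\max\{u_k,\mu\}\big).
$$
If this difference is positive, then (A) holds and $\tau_k<1$. The shock in (B), of size $d$, lowers the $(k+1)$-th coordinate of the argument of $F$ to the $k$-th. Thus, (\ref{loss}) applies with $k(s)=k$ on $I$. By (\ref{facts}), the group $\{1,\dots,k\}$ loses exactly $kb_kd$ under $R'$. Its members are poorer than the claimant, so by (\ref{cap}) it loses at most that amount under $R$. This proves (B). \qed

\subsection*{Proof of Theorem \ref{coverage}}

By Theorem \ref{lorenz}, (ii) implies (i).

\medskip\noindent\textbf{(i) implies (iii).} Let $R$ satisfy both axioms. Fix $k\le n-1$, and let $a=k/\rho$ and $y=(a,\dots,a)$. For $u\le y$, let $t(u)=R(y,y-u)-y$ be the vector of transfers, which add up to zero. Let $u^*=(-1,\dots,-1)$, and choose an agent $r$ with $t_r(u^*)\ge0$.

For each non-empty $S\subseteq N\setminus\{r\}$, let $u^S$ be the profile with net income $-1$ for the members of $S$, $a$ for agent $r$, and $0$ for the rest. Let $f_l$ be the average of $t_j(u^S)$ over all pairs $(S,j)$ with $|S|=l$ and $j\in S$.

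If $|S|=k$, the poverty gap at $u^S$ is $k$ and the surplus is $k/\rho$. By \textit{$\rho$-coverage}, $t_j(u^S)\ge1$ for each $j\in S$. Hence, $f_k\ge1$.

If $|S|=l\le n-2$ and $i\notin S\cup\{r\}$, the move from $u^S$ to $u^{S\cup\{i\}}$ is a shock of size one in which the members of $S$ are poorer than the claimant. By (\ref{cap}),
$$
\frac1l\sum_{j\in S}t_j(u^S)\le\frac1l\sum_{j\in S}t_j(u^{S\cup\{i\}})+b_l.
$$
Average over all such pairs $(S,i)$. Each pair $(S',j)$ with $|S'|=l+1$ and $j\in S'$ appears on the right exactly $l$ times. Hence, $f_l\le f_{l+1}+b_l$.

Finally, the move from $u^{N\setminus\{r\}}$ to $u^*$ is a shock of size $a+1$ in which all other agents are poorer than $r$. Their transfers at $u^*$ add up to $-t_r(u^*)\le0$. By (\ref{cap}), $f_{n-1}\le(a+1)b_{n-1}$. Altogether,
$$
1\le f_k\le\sum_{l=k}^{n-1}b_l+a\,b_{n-1},
$$
which is (iii). All the problems used have $Z-Y\le n$, and the argument is unchanged if they are all multiplied by a positive constant. This justifies the remark on small deficits in Section 8.

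\medskip\noindent\textbf{(iii) implies (ii).} Let $\beta=b_{n-1}$. If $\beta\ge1/n$, all the rates equal one and $R^c=R^A$, which satisfies \textit{full coverage}. Suppose that $\beta<1/n$. Condition (iii) for $k=n-1$ gives $\beta\ge\rho/(\rho+n-1)\ge\rho/n$. Using this and (iii) again, for each $k=1,\dots,n-1$,
$$
g_k\ge\beta(n-k)\qquad\text{and}\qquad 1-g_k=\max\Big\{\frac kn,\ 1-\sum_{l=k}^{n-1}b_l\Big\}\le\frac{\beta k}{\rho}.
$$
Consider a problem with $G\le\rho P$ and $w_1\le\dots\le w_n$. If $w_1\ge0$, needs are met by Theorem \ref{lorenz}. Otherwise, $w_1<0<w_n$. With $k(s)$ the count for $w$, we have $1\le k(s)\le n-1$ on $[w_1,w_n)$, and
$$
P=\int_0^{w_n}(n-k(s))\,ds,\qquad G=\int_{w_1}^0k(s)\,ds.
$$
By (\ref{layers}), the lowest final net income is
$$
F_1(w)=\int_0^{w_n}g_{k(s)}\,ds-\int_{w_1}^0\big(1-g_{k(s)}\big)\,ds\ \ge\ \beta\Big(P-\frac G\rho\Big)\ \ge\ 0.
$$
Thus, all needs are met. \qed

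\subsection*{Proof of Corollary \ref{harmonic}}

With $b_l=\eta/l$, condition (iii) reads $\eta\ge\eta_n(\rho)$. As $h_k\ge\ln(n/k)$,
$$
h_k+\frac{k}{\rho(n-1)}\ \ge\ \min_{q>0}\Big\{\ln\frac1q+\frac q\rho\Big\}=1+\ln\frac1\rho.
$$
For $k=\lceil\rho(n-1)\rceil$, the left-hand side converges to $1+\ln(1/\rho)$ as $n\to\infty$. \qed

\subsection*{Proof of Proposition \ref{linear}}

Let $\delta=n\rho/(1+(n-1)\rho)$, so that the bound in the statement is $(n-1)\delta/n$. The rule $(1-\delta)R^L+\delta R^A$ is additive and aggregate-linear. In a shock, each agent other than the claimant loses $\delta d/n$. The final net income of agent $i$ is
$$
\frac{w_i+\rho\sum_{j\ne i}w_j}{1+(n-1)\rho}\ \ge\ \frac{\rho P-G}{1+(n-1)\rho}.
$$
This proves sufficiency. For necessity, let $R$ satisfy both axioms.

Suppose that $R$ is additive, and let $e^j$ be the $j$-th unit vector. The function $s\mapsto R_i(se^j,0)$ is additive and, by coverage, non-negative for $s\ge0$. It is thus monotone, and equal to $a_{ij}s$ for some $a_{ij}$. Budget balance gives $\sum_ia_{ij}=1$. For $i\ne j$, coverage at $(e^j-\rho e^i,0)$ gives $a_{ij}\ge\rho a_{ii}$. Coverage also gives $R(e^j,e^j)=e^j$. Therefore, in the shock from $(e^j,0)$ to $(e^j,e^j)$, the poorer agents lose $1-a_{jj}$, so that $a_{jj}\ge1-\eta$. Hence,
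$$
n=\sum_{i,j}a_{ij}\ge(1+(n-1)\rho)\sum_ia_{ii}\ge n(1+(n-1)\rho)(1-\eta),
$$
which is the required bound.

Suppose that $R$ is aggregate-linear. For $\rho=1$, the bound follows from Corollary \ref{harmonic}, with $k=n-1$. Let $\rho<1$, $y=(1,\dots,1)$ and $B=B(n,n-1+\rho)$. At the needs profile $(1+\rho,1,\dots,1,0)$, coverage of agent 1 requires $B\,(\rho+(1-\rho)/n)\ge\rho$, that is, $B\ge\delta$. The profile $(1,\dots,1,\rho)$ has the same aggregate need. Raising its last coordinate to one is a shock of size $1-\rho$, in which each of the other $n-1$ agents is poorer and loses $B(1-\rho)/n$. Hence, $\eta\ge(n-1)\delta/n$. \qed

\subsection*{Proof of Theorem \ref{sacrifice}}

For $\lambda\ge0$, the number $\max\{U(z_i),U(y_i)-\lambda\}$ lies between $U(z_i)$ and $U(\max\{y_i,z_i\})$. It thus equals $U(x_i(\lambda))$ for a unique $x_i(\lambda)$, which is continuous and non-increasing in $\lambda$. The sum of the $x_i(\lambda)$ is at least $Y$ at $\lambda=0$, and equals $Z\le Y$ for large $\lambda$. Hence, the formula defines a unique allocation $x\ge z$.

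Let $R$ satisfy both axioms. The proof of Lemma \ref{level} applies word for word on $\mathcal{D}^{**}$, with $U(y_i)-U(z_i)$ in place of the net income. We have $U(y_i)-U(x_i)\le\lambda$ for each $i$, with equality if $x_i>z_i$. Moreover, $(y,x)\in\mathcal{D}^{**}$ and $\sum_ix_i=Y$. By the lemma and \textit{full coverage}, $R(y,z)=R(y,x)=x$.

Conversely, the rule in the statement satisfies \textit{full coverage}. Consider a shock that raises $z_i$ to $z_i'$. If $z_i'\le x_i$, the allocation does not change. If $z_i'>x_i$, the claimant gains, and each poorer agent $j$ satisfies
$$
U(y_j)-U(z_j)\le U(y_i)-U(z_i')<U(y_i)-U(x_i)\le\lambda.
$$
Thus, $x_j=z_j$, and she cannot lose. \qed

\end{document}
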